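\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\title{On the Accuracy of the Mean Cycle Time Formula\\ in Long Tandem Queueing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\D}{{\mathbb D}}

\begin{document}
\maketitle

\begin{abstract}
A tandem of $M$ single-server queues with infinite buffers is considered. The
interarrival and service times form mutually independent sequences of
independent and identically distributed nonnegative random variables with finite
means, and each sequence has its own distribution. For fixed $M$, the $n$th
departure epoch divided by $n$ is known to tend to the largest mean. We bound
the mean error of this formula, for all $M$ and $n$, by a functional of the
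individual distributions. If the means are equal, the bound is exact up to an
absolute constant on average over the orders of the distributions (the
interarrival one included), and up to a factor of order $\log^{1/4}(M+1)$ for
each single order. For arbitrary means, it gives a necessary and sufficient
condition for the relative error to vanish uniformly over the orders. Finally,
let $M_n$ increase to infinity. The formula holds in probability for the first
$M_n$ queues of every infinite line with bounded second moments if and only if
$M_n=o(n/\sqrt{\log n})$. It holds with probability one for every such line if
and only if, in addition, $\sum M_n/n^2<\infty$.
\end{abstract}

\section{Introduction}

We study the epoch $D_M(n)$ at which the $n$th customer leaves a series of $M$
single-server queues with infinite buffers. The interarrival times and the
service times at the servers are mutually independent sequences of independent
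and identically distributed (i.i.d.) random variables (r.v.'s). Krivulin and
Nevzorov \cite{KN} proved that, for fixed $M$ and finite variances, the mean
cycle time $\lim D_M(n)/n$ equals the largest mean $\gamma$ of these r.v.'s. We
ask how accurate the formula $D_M(n)/n\approx\gamma$ is, and how long the line
may be before it fails.

For fixed $M$, finite means already suffice, as one sees by applying the
single-server result of \cite{Loynes} repeatedly. The argument in \cite{KN}
gives in addition a bound on $\E[D_M(n)]/n-\gamma$. With bounded second moments
this bound has order $M/\sqrt n$, and so it covers lines of length
$M=o(\sqrt n)$.

Long lines have mostly been examined under the assumption that all times have
the law of one r.v.\ $\tau$, starting with \cite{GW}. It follows from
\cite{Martin} that the formula then holds for $M=o(n)$ if
$\int_0^\infty\PP(\tau>t)^{1/2}dt<\infty$. Ganguly, Ginsburg and Nam \cite{GGN}
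showed that finite variance does not ensure linear growth of $D_n(n)$. The
closest work to ours is that of Baslingker, Spivak and Vir\'ag
\cite{BSV1,BSV2}. They proved that linear growth is equivalent to
$\int_0^\infty t^{1/3}\PP(\tau>t)^{2/3}dt<\infty$, and found $\E[D_{n-1}(n)]$ up
to absolute constants for every common law.

For nonidentical servers, precise asymptotics are available in the exponential
case \cite{BN,EJS}. There are also results for laws drawn at random subject to
tail conditions \cite{LS}. The order of exponential servers does not affect the
departures \cite{Weber}, whereas for general laws the choice of order is a
classical design problem \cite{Whitt}.

In this paper, $M$, $n$ and the laws are arbitrary, and only finite means are
required. We estimate the difference $D_M(n)-n\gamma$, which may be far smaller
than $D_M(n)$ itself. We give an upper bound that does not depend on the order
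of the laws. For equal means, we prove a matching lower bound on average over
the orders, and a bound weaker by a factor of order $\log^{1/4}(M+1)$ for every
order. For arbitrary means, we obtain a criterion for the formula to hold
uniformly over the orders. With bounded second moments and $M\le n$, the rate
$M/\sqrt n$ is replaced by $\sqrt{M/n}\,\log^{1/4}(M+1)$, which is best possible
in that class.

Our main lower bound bends a path on successively finer scales within a
quadratic budget for its slope. This idea is taken from \cite{GGN,BSV1}, and it
appeared earlier in matching problems \cite{LeSh}. The exponent $1/4$ comes from
the same mechanism as the logarithmic exponent $3/4$ in those papers. The upper
bound in \cite{BSV1} uses a homogeneous Poisson environment. We use instead a
chaining argument, based on a version for monotone functions of the square
function estimate of Jones \cite{Jones}.

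Section~\ref{sec-2} describes the model and the functional that measures the
error. The auxiliary inequalities are collected in Section~\ref{sec-3}, and the
main theorem is proved in Section~\ref{sec-4}. In Section~\ref{sec-5} it is
applied to systems with finite variances. Section~\ref{sec-6} discusses the
limits of the results.

\section{Tandem Queues with Nonidentical Servers}\label{sec-2}

Let $M\ge1$. We write $\tau_{0j}$ for the $j$th interarrival time and
$\tau_{ij}$ for the $j$th service time at server $i=1,\dots,M$. Throughout the
paper these r.v.'s are nonnegative and independent, the law of $\tau_{ij}$
depends only on $i$, and $\mu_i=\E[\tau_{i1}]<\infty$. We put
$$
\gamma=\max_{0\le i\le M}\mu_i,\qquad s=\sum_{i=0}^M\mu_i .
$$
The arrival stream is treated as station $0$. An \emph{order} is any of the
$(M+1)!$ arrangements of the given laws over the stations $0,\dots,M$.

For an initially empty system, the departure epochs satisfy
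$D_i(n)=\max(D_{i-1}(n),D_i(n-1))+\tau_{in}$ with $D_{-1}(n)=D_i(0)=0$. The
well-known solution is
\begin{equation}\label{path}
D_M(n)=\max_{1=k_0\le k_1\le\dots\le k_{M+1}=n}\
\sum_{i=0}^M\sum_{j=k_i}^{k_{i+1}}\tau_{ij}.
\end{equation}
A choice of the $k_i$ is called a \emph{path}. We are interested in the bias and
the mean error,
$$
{\cal B}=\frac1n\E[D_M(n)]-\gamma,\qquad
{\cal E}=\E\left|\frac1nD_M(n)-\gamma\right| .
$$

Let $\xi_{ij}=\tau_{ij}-\mu_i$ and $S_i(k)=\xi_{i1}+\dots+\xi_{ik}$. A
\emph{run} is a set of consecutive customers, and its \emph{weight} at station
$i$ is the sum of $\xi_{ij}$ over the run. Let $Y_i(k)\ge0$ be the largest
weight at station $i$ of a run, possibly empty, in $\{1,\dots,k\}$. For
$\lambda>0$, put
$$
q_i(x,\lambda)=\PP(Y_i(x)>\lambda x).
$$

A \emph{scale} is a number $x\in\{1,2,4,\dots\}$ with $x\le n$, and sums over
$x$ run over the scales. Let $\delta_x=\delta_x(\lambda,n)$ be the largest root
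$\delta\ge0$ of
\begin{equation}\label{root}
\sum_{i=0}^M\min(\delta,q_i(x,\lambda))=\frac nx\,\delta^3 .
\end{equation}
With $\sup\emptyset=0$, we define
\begin{gather}
\Delta(\lambda,n)=\sum_x\delta_x^2,\qquad
\lambda_*=\sup\{\lambda>0\mid\Delta(\lambda,n)\ge1\},\nonumber\\
\varepsilon=\lambda_*+\frac sn+\frac1n\E\Bigl[\max_iY_i(n)\Bigr].\label{eps}
\end{gather}
The quantity $\varepsilon$ is determined by the laws of the r.v.'s $Y_i(k)$,
each of which involves one station, and by $s$. It does not depend on the order.

After division by $\delta$, the left side of (\ref{root}) is nonincreasing in
$\delta$ and the right side is increasing. Thus a positive $\delta$ is at most
$\delta_x$ exactly when the left side is at least the right side. It follows
that $\delta_x$ is nonincreasing in $\lambda$ and in $n$, and vanishes only if
all $q_i(x,\lambda)$ do. Moreover,
\begin{equation}\label{crude}
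\delta_x^3\le\frac xn\sum_iq_i(x,\lambda),\qquad \delta_x^2\le\frac{(M+1)x}{n}.
\end{equation}
Call a scale \emph{large} if $x>n/(4M+4)$. There are at most $K=\log_2(8M+8)$
large scales, and by (\ref{crude}) the other scales contribute at most $1/2$ to
$\Delta$.

\section{Preliminary Results}\label{sec-3}

The letters $c$ and $C$ denote positive absolute constants which may change from
line to line, and $\D$ denotes variance. We often use the fact that independent
events $A_l$ satisfy
\begin{equation}\label{union}
\PP\Bigl(\bigcup_lA_l\Bigr)\ge\frac12\min\Bigl(1,\sum_l\PP(A_l)\Bigr).
\end{equation}

We begin with consequences of classical inequalities.

\begin{lemma}\label{lem-Y}
It holds $\E[Y_i(n)]\le16\,\E[S_i(n)^+]$. If $\sigma_i^2=\D[\tau_{i1}]<\infty$,
then
$$
\E[Y_i(n)^2]\le16n\sigma_i^2,\qquad
\sum_xx\,q_i(x,\lambda)\le16\sigma_i^2/\lambda^2 .
$$
\end{lemma}

\begin{proof}
We have $Y_i(n)\le2\max_{k\le n}|S_i(k)|$. Symmetrization and L\'evy's
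inequality give $\E\max_{k\le n}|S_i(k)|\le4\E|S_i(n)|=8\E[S_i(n)^+]$, which
proves the first bound. Doob's inequality proves the second.

Let $W_\pm=\sup_{k\ge0}(\pm S_i(k)-\lambda k/4)$. By \cite{Kingman}, the
supremum of a random walk whose steps have mean $-a<0$ and variance $v$ has
expectation at most $v/(2a)$. Hence $\E[W_\pm]\le2\sigma_i^2/\lambda$. Since
$Y_i(x)\le W_++W_-+\lambda x/2$, the scales with $Y_i(x)>\lambda x$ add up to at
most $4(W_++W_-)/\lambda$. Taking expectations gives the third bound.
\end{proof}

The next lemma compares the probabilities $q_i$ at two levels.

\begin{lemma}\label{lem-comp}
Let $0<\lambda\le1\le\Lambda$. There is a power of two $r$, depending only on
$\lambda$ and $\Lambda$, such that for $\mu_i\le1$ and $x=1,2,4,\dots$ it holds
$$
q_i(rx,\lambda)\le(r+1)\,q_i(x,\Lambda)+\mu_i4^{-x}.
$$
\end{lemma}

\begin{proof}
Put $B=\Lambda+1$ and $p=\PP(\tau_{i1}+\dots+\tau_{ix}>Bx)$, so that
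$p\le\min(1/2,q_i(x,\Lambda))$. Let $z\ge1$ be the largest power of two with
$z\le x$ and $p\le2^{-z}$. Divide the first $rx$ customers into $rz$ blocks of
length $x/z$. Let $U_l$ be the sum of $\tau_{ij}$ over block $l$, divided by
$Bx/z$.

We have $\PP(\max_lU_l>z)\le rp$. For each power of two $v\in[1,z]$ we also have
$\PP(U_1>v)^{z/v}\le p$, and so $\PP(U_1>v)\le2^{-v}$. Hence the r.v.'s
$V_l=\min(U_l,z)$ satisfy $\PP(V_l>v)\le2^{-v/2}$ for all $v\ge1$, and
$\E[V_l]\le\mu_i/B$. Write $\Sigma_I=\sum_{l\in I}(V_l-\E[V_l])$. Take
$r\ge4B/\lambda$ and $h=\lambda rz/(4B)$, so that $z\le h\le rz$. Bernstein's
inequality for r.v.'s with uniformly exponential tails \cite{BLM} gives
$\PP(\Sigma_I>h)\le\exp(-ch^2/(rz))$ for every set $I$ of blocks.

Suppose that $\max_lU_l\le z$ and that some run has weight above $\lambda rx$.
The blocks that meet this run form an interval $I$ with
$\Sigma_I>(\lambda rz-2)/B\ge2h$. The inequality $\Sigma_I>2h$ implies that
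$\sum_{l\in I}V_l\ge1$ and that $\Sigma_{I\setminus\{l\}}>h$ for all $l\in I$.
Therefore,
$$
\PP(\Sigma_I>2h)\le\sum_{l\in I}\E[V_l]\,\PP(\Sigma_{I\setminus\{l\}}>h)
\le\mu_i\,rz\exp(-c\lambda^2rz/B^2).
$$
There are at most $(rz)^2$ intervals. If $r$ is large enough in terms of
$\lambda$ and $B$, we get $q_i(rx,\lambda)\le rp+\mu_i4^{-z}$. It remains to
note that either $z=x$ or $4^{-z}<p$.
\end{proof}

We now turn to a deterministic estimate. Let $\cal F$ be the class of continuous
nondecreasing functions on $[0,2n]$ with $f(0)=1$ and $f(2n)=n$. \emph{Dyadic}
intervals are those obtained from $[0,2n]$ by repeated halving. For $f\in\cal F$
and dyadic $J$, let $f(J)$ be the increment of $f$ over $J$, and call $f(J)/|J|$
the slope on $J$. Let $\beta_J=\beta_J(f)$ be the largest absolute difference on
$J$ between $f$ and its chord over $J$.

Let $u_J$ be the least of the numbers $1,2,4,\dots$ that is not smaller than the
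slope on any dyadic interval containing $J$. On passing to a half of $J$, this
number stays the same or doubles. Put $u(y)=\sup_{J\ni y}u_J$ and
$e_J=\beta_J^2/(|J|u_J^{3/2})$. For Lipschitz functions, the second bound below
is the estimate of Jones \cite{Jones}, and we reduce to that case by a
Calder\'on--Zygmund stopping argument.

\begin{lemma}\label{lem-beta}
For every $f\in\cal F$, it holds $\int_0^{2n}u^{1/2}dy\le Cn$ and
$\sum_Je_J\le Cn$.
\end{lemma}

\begin{proof}
Fix $A\in\{1,2,4,\dots\}$. Let $\cal R$ be the family of maximal dyadic
intervals with slope above $A$. Their slopes are at most $2A$. Their union is
$\{u>A\}$ and has length at most $n/A$, which proves the first bound.

Replace $f$ by its chord on each $R\in\cal R$, and call the result $g$. This
function is continuous and nondecreasing, with slope at most $2A$ on all dyadic
intervals. So it is $2A$-Lipschitz, and $\int(g')^2\le2An$. Let $d_I$ be the
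absolute difference between $g$ and its chord over $I$ at the midpoint of $I$.
Bessel's inequality for the Haar system gives $\sum_I4d_I^2/|I|\le2An$.

By successive linear interpolation, $\beta_J(g)\le\sum_{k\ge0}\max_Id_I$, where
$I$ ranges over the dyadic subintervals of $J$ of length $2^{-k}|J|$. With the
same range of $I$, the Cauchy--Schwarz inequality yields
$$
\frac{\beta_J(g)^2}{|J|}\le C\sum_{k\ge0}2^{-k/2}\sum_I\frac{d_I^2}{|I|}.
$$
Hence $\sum_J\beta_J(g)^2/|J|\le CAn$.

If $u_J=A$, then $J$ lies in no member of $\cal R$. Thus $f=g$ at the ends of
$J$, and $\beta_J(f)\le\beta_J(g)+\sup_{R\subsetneq J}f(R)$. Furthermore,
$$
\sum_J\sum_{R\subsetneq J}\frac{f(R)^2}{|J|}\le\sum_R\frac{f(R)^2}{|R|}\le2An .
$$
So the sum of $e_J$ over the intervals with $u_J=A$ is at most $CA^{-1/2}n$.
Summation over $A$ completes the proof.
\end{proof}

A \emph{chain} consists of stations $i_1<\dots<i_r$ and runs $[j_l,j_l']$ at
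these stations, with $j_l'\le j_{l+1}$. Let $L(k)$ be the largest total weight
of a chain, possibly empty, that uses only the customers $1,\dots,k$. Clearly
$L(k)\ge\max_iY_i(k)$.

An \emph{$x$-cell} is an interval $((l-1)x,lx]$ with $l=1,2,\dots$. Given
$\lambda$, it is \emph{marked} at station $i$ if it contains a run of weight
above $\lambda x$ at that station. For fixed $x$, the marks are independent and
have probabilities $q_i(x,\lambda)$.

\begin{lemma}\label{lem-up}
If $\Delta(\lambda,n)\le1$ and $\lambda n\ge\E[\max_iY_i(n)]$, then for every
order it holds $\E[L(n)]\le C(\lambda n+s)$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to marked cells.} Consider a chain. Its runs $[j,j']$ of
weight $w\le4\lambda(j'-j)$ have total weight at most $4\lambda n$. We divide
the other runs into three classes.

Those with $w>2\lambda n$ have total weight at most
$\sum_iY_i(n){\bf1}\{Y_i(n)>2\lambda n\}$. Since
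$\PP(\max_iY_i(n)\le2\lambda n)\ge1/2$, independence gives
\begin{align*}
\lambda n&\ge\sum_i\E\bigl[Y_i(n);\ Y_i(n)>2\lambda n,\
Y_l(n)\le2\lambda n\text{ for all }l\ne i\bigr]\\
&\ge\frac12\sum_i\E[Y_i(n);\ Y_i(n)>2\lambda n].
\end{align*}
So this class contributes at most $2\lambda n$ to the mean.

Those with $w\le2\lambda$ have $j=j'$. Their total weight is at most
$\int_0^{2\lambda}N(v)\,dv$, where $N(v)$ is the largest length of a chain of
one-customer runs with all weights above $v$. Put
$P=P(v)=\sum_i\PP(\xi_{i1}>v)$. There are at least $2^{N(v)}$ such chains, so
for all $z>0$,
$$
\E[2^{N(v)}]\le\sum_{r\ge0}\binom{n+r-1}{r}\frac{P^r}{r!}\le(1+z)^ne^{P+P/z}.
$$
Here we used $\binom{n+r-1}{r}(z/(1+z))^r\le(1+z)^n$. Jensen's inequality and
optimization in $z$ give $\E[N(v)]\le C(P+\sqrt{nP})$. As
$\int_0^\infty P\,dv\le s$, this class contributes at most
$C(s+\sqrt{\lambda ns})$.

For each remaining run, at station $i$ say, choose the scale $x_i$ with
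$2\lambda x_i<w\le4\lambda x_i$. The run has at most $x_i$ customers and meets
at most two $x_i$-cells. So it contains a customer $t_i$ whose $x_i$-cell is
marked at station $i$. The $t_i$ are nondecreasing in $i$. It suffices to bound
$\sum x_i$, for all chains at once, by a r.v.\ with mean at most $Cn$.

\emph{Step 2: placing the stations on a line.} We ignore scales with
$\delta_x=0$, which almost surely have no marks. Put
$$
\rho_i(x)=\min(1,q_i(x,\lambda)/\delta_x),\qquad
\nu_x=\sum_i\rho_i(x)=\frac{n\delta_x^2}{x},\qquad
\ell_i=\sum_xx\rho_i(x).
$$
Then $\sum_i\ell_i=\sum_xx\nu_x\le n$. The pairs $(i,x)$ with $\rho_i(x)=1$
contribute at most $n$ to $\sum x_i$, and we erase their marks. Now each
$x$-cell is marked at station $i$ with probability at most $\delta_x\rho_i(x)$.
Stations with $\ell_i=0$ can be ignored.

Choose disjoint closed intervals $Q_i\subset(0,2n)$ of lengths $\ell_i$,
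arranged in the order of the stations. Let $\rho_x$ be the measure that spreads
mass $\rho_i(x)$ uniformly over each $Q_i$. The measure $\sum_xx\rho_x$ has
density at most $1$. For $f\in\cal F$, put
$$
H_x(f)=\sum_i\frac1{\ell_i}\bigl|\{y\in Q_i\mid
\text{the $x$-cell containing $f(y)$ is marked at $i$}\}\bigr| .
$$
Some $f\in\cal F$ equals $t_i$ on $Q_i$ for all the stations under
consideration. For this $f$ we have $\sum x_i\le n+\sum_xxH_x(f)$.

\emph{Step 3: a tree for each scale.} Fix $f$ and $x$. For dyadic $J$, put
$$
h_J=(x|J|)^{1/2}u_J^{3/4},\qquad m_J=1+\lfloor\beta_J/h_J\rfloor,\qquad
v_J=\delta_x^2|J|u_J^{1/2}/x .
$$
Build a binary tree $T_x$ with root $[0,2n]$ by halving a node $J$ whenever
\begin{equation}\label{split}
\delta_x\rho_x(J)h_J/x=\rho_x(J)u_J^{1/2}v_J^{1/2}>1 .
\end{equation}

Halving multiplies $v_J$ by $1/2$ or $2^{-1/2}$. Thus the dyadic intervals with
$v_J>1$, if there are any, are the inner nodes of a finite binary tree whose
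leaves partition $[0,2n]$ and have $v_J>1/2$. Their number is therefore at most
$2\delta_x^2x^{-1}\int u^{1/2}dy$. The number of intervals with $v_J\le1$ that
satisfy (\ref{split}) is at most
$$
\sum_{J:\,v_J\le1}\rho_x(J)u_J^{1/2}v_J^{1/2}\le C\int u^{1/2}d\rho_x ,
$$
because $v_J$ decreases geometrically along nested intervals. By
Lemma~\ref{lem-beta}, the trees are finite and $\sum_xx\,\#T_x\le Cn$.

Next, $xm_J\le x+\sqrt{xe_J}$. If $x_J$ is the largest scale whose tree contains
$J$, then $\sum_{x\le x_J}\sqrt{xe_J}\le C(x_J+e_J)$. Since
$\sum_Jx_J\le\sum_xx\,\#T_x$, Lemma~\ref{lem-beta} gives
\begin{equation}\label{length}
\sum_xx\sum_{J\in T_x}m_J\le Cn\qquad\text{for every }f\in{\cal F}.
\end{equation}

\emph{Step 4: the union bound.} Fix $x$. The \emph{position} of a node
$J=[y,y']$ is the triple
$(u_J,\lfloor f(y)/h_J\rfloor,\lfloor f(y')/h_J\rfloor)$. The \emph{code}
$\kappa$ of $f$ is the tree $T_x$ with the position and the number $m_J$ attached
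to every node. Write $|\kappa|=\sum_{J\in T_x}m_J$.

The position of the root does not depend on $f$. The position of $J$ decides
whether $J$ is halved. It also determines a linear function $\psi_J$ with
$|f-\psi_J|\le2m_Jh_J$ on $J$. Hence, given the position of $J$ and $m_J$, there
are at most $C_1m_J^2$ possibilities for the positions of its two halves, where
$C_1\ge1$ is absolute. Choose $C_2$ with $\sum_{m\ge1}C_1m^2e^{-C_2m}\le1$.
Induction on the depth of the tree shows that
$\sum_\kappa e^{-C_2|\kappa|}\le1$, the sum being over all codes that occur.

Define $H_x(\kappa)$ in the same way as $H_x(f)$, but count a point $y\in Q_i$
of a leaf $J$ whenever some $x$-cell marked at $i$ meets
$[\psi_J(y)-2m_Jh_J,\psi_J(y)+2m_Jh_J]$. Then $H_x(f)\le H_x(\kappa)$ if $f$ has
code $\kappa$. For fixed $\kappa$, the r.v.\ $H_x(\kappa)$ is a sum of
independent r.v.'s with values in $[0,1]$, one for each station. As
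(\ref{split}) fails at the leaves and $\delta_x\le1$,
$$
\E[H_x(\kappa)]\le\sum_{J\text{ leaf}}\delta_x\rho_x(J)
\Bigl(2+\frac{4m_Jh_J}{x}\Bigr)\le2\nu_x+4|\kappa| .
$$
Hence $\E[e^{H_x(\kappa)}]\le\exp(4\nu_x+8|\kappa|)$. It follows that
$$
\zeta_x=\sup_\kappa\bigl(H_x(\kappa)-4\nu_x-(8+C_2)|\kappa|\bigr)
$$
satisfies $\E[\zeta_x^+]\le\E[e^{\zeta_x}]\le1$. By (\ref{length}), we have
$\sum_xxH_x(f)\le Cn+\sum_xx\zeta_x^+$ for all $f\in\cal F$, and the right side
has mean at most $Cn$.
\end{proof}

The last two lemmas give lower bounds.

\begin{lemma}\label{lem-low}
If $\Delta(\lambda,n)\ge1/200$, then the average of $\E[L(n)]$ over all orders
is at least $c\lambda n$.
\end{lemma}

\begin{proof}
\emph{Step 1: choice of scales.} Put $\eta=1/200$. Choose
$0\le\theta_x\le\delta_x$ with $\sum_x\theta_x^2=\eta$, and ignore the scales
with $\theta_x=0$. Let $\nu_x=n\theta_x^2/x$. Since $\theta_x\le\delta_x$, there
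are numbers $0\le\rho_i(x)\le\min(1,q_i(x,\lambda)/\theta_x)$ with
$\sum_i\rho_i(x)=\nu_x$.

Suppose that the scales with $\nu_x<1$ carry at least half of
$\sum_xx\nu_x=\eta n$. Those of them with $x\le\eta n/8$ carry at most
$\eta n/4$, and there are at most $12$ others. So some scale $x>\eta n/8$ has
$\theta_x\ge c$, whence $\sum_iq_i(x,\lambda)\ge\theta_x\nu_x\ge c$. In this case
(\ref{union}) gives $\E[L(n)]\ge c\lambda n$. We may thus assume that the scales
with $\nu_x\ge1$ carry at least $\eta n/2$, and we keep only these.

To \emph{thin} nonnegative numbers $a_x$, scan the scales in decreasing order
and retain $a_x$ if it is positive and at least $32$ times the last retained
number, if any. This preserves at least $1/33$ of $\sum_xxa_x$. Each retained
number is at least $31$ times the sum of those retained before it.

Thin the numbers $\nu_x$ and keep only the retained scales. Let $N_x$ be the
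power of two in $[\nu_x,2\nu_x)$. Then, for each $i$, thin the numbers
$\rho_i(x)/64$, and call the result $p_i(x)$, with zeros for discarded terms. We
have
\begin{equation}\label{thin}
\sum_{x'>x}N_{x'}\le\frac{N_x}{15},\qquad \sum_xxN_x\le2\eta n,\qquad
\sum_{i,x}xp_i(x)\ge cn .
\end{equation}

\emph{Step 2: the construction.} Give the stations independent uniform locations
$y_i\in[0,1]$, and order them by location. Starting from $f(y)=ny/2$, we modify
$f$ and select stations in stages, one stage for each scale, in decreasing order.

At stage $x$, divide $[0,1]$ into $N_x$ equal intervals. The current $f$ is
linear on each of them. Call such an interval \emph{active} if the slope on it
lies in $[n/4,3n/4]$ and its distance from each station selected at a stage
$x'>x$ exceeds $16x'/n$. On an active interval we may add to $f$ a symmetric tent
function that vanishes at the ends and has slopes $\pm a$, where
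$0\le a\le n\theta_x/2$. Since $\theta_x<1/4$, the slope of $f$ never falls below
$n/8$.

The derivatives of different tents are orthogonal, so that
$\int(f'-n/2)^2\le\eta n^2/4$ at all times. By Chebyshev's inequality and
(\ref{thin}), the inactive intervals have total length at most
$$
4\eta+\sum_{x'>x}N_{x'}\Bigl(\frac{32x'}{n}+\frac2{N_x}\Bigr)
\le68\eta+\frac2{15}<\frac12 .
$$

At a point of the middle half of an active interval $J$, a tent can raise $f$ by
any amount up to $n\theta_x/(8N_x)\ge x/(16\theta_x)$. Regard the current $f$ as
fixed. Consider the event that $y_i$ lies in the middle half of $J$ and that
$[f(y_i),f(y_i)+x/(16\theta_x)]$ meets an $x$-cell marked at $i$. By
(\ref{union}), its unconditional probability is at least $\rho_i(x)/(64N_x)$.
Using auxiliary independent uniform r.v.'s attached to station $i$, take a
subevent $A_{iJ}$ of probability exactly $p_i(x)/N_x$.

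Station $i$ \emph{responds} in $J$ if $A_{iJ}$ occurs and it has not responded at
an earlier stage. In each active interval with a response, we select one
responding station $i$, and add a tent that puts $f(y_i)$ in an $x$-cell marked
at $i$. Later tents do not change this value.

Two stations selected at stages $x\le x'$ are more than $16x'/n$ apart. For
$x<x'$ this holds by construction, and for $x=x'$ their distance is at least
$1/(2N_x)\ge x/(4\eta n)$. Their values of $f$ therefore differ by more than
$2x'$, so their cells are disjoint and are ordered as the stations are. The cells
lie in $(0,n]$, because $f\le n/2$ and $x\le\eta n$. Consequently, if $G_x$
stations are selected at stage $x$, then $L(n)\ge\lambda\sum_xxG_x$.

\emph{Step 3: the number of selections.} Condition on which stations responded at
each stage before $x$, and on all r.v.'s attached to those stations. This fixes
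$f$ and the events used so far. The other stations are then independent, and
each such station $i$ is conditioned only to avoid an event of probability at
most $\sum_{x'>x}p_i(x')$. If $p_i(x)>0$, this sum is at most $p_i(x)/31$.

The events $A_{iJ}$ are disjoint for different $J$. So, for these stations, the
conditional probabilities $p_{iJ}$ of a response satisfy
$$
p_{iJ}\le\frac{2p_i(x)}{N_x},\qquad \sum_ip_{iJ}\le1,\qquad
\sum_{J\text{ active}}p_{iJ}\ge\frac{p_i(x)}2-\frac{p_i(x)}{31}\ge\frac{p_i(x)}4 .
$$
By the first inequality, applied at the earlier stages, a station with
$p_i(x)>0$ has not responded before stage $x$ with probability at least $1/2$.
Using (\ref{union}) in each active interval, we get
$\E[G_x]\ge\sum_ip_i(x)/16$. The lemma now follows from (\ref{thin}).
\end{proof}

\begin{lemma}\label{lem-any}
If $\Delta(\lambda,n)\ge1$, then for every order it holds
$\E[L(n)]\ge c\lambda nK^{-1/4}$.
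\end{lemma}

\begin{proof}
Let $k=\lceil K^{1/4}\rceil$. We may assume that
$\E[\max_iY_i(n)]\le c_0\lambda n/k$, where $c_0<1/2$ is a small absolute
constant. For $x>n/k$, Markov's inequality and (\ref{union}) give
$\sum_iq_i(x,\lambda)\le2c_0n/(kx)$, so that $\delta_x^3\le2c_0/k$. There are at
most $\log_2(2k)$ such scales, and for small $c_0$ they contribute at most $1/4$
to $\Delta$. The large scales with $\delta_x^2<1/(8K)$ contribute at most $1/8$.
Hence the scales $x\le n/k$ with $\delta_x^2\ge1/(8K)$ contribute at least $1/8$.
For each of them,
$$
\sum_ix\min(1,kq_i(x,\lambda))\ge\min(1,k\delta_x)\,n\delta_x^2
\ge\frac{n\delta_x^2}{3k}.
$$

Put $t_0=0$. At station $i$, for each scale $x\le n/k$, examine the $k$
consecutive blocks of $x$ customers that follow customer $t_i$. Let $X_i$ be the
largest $x$ for which one of these blocks contains a run of weight above
$\lambda x$, or $0$ if there is none. Put $t_{i+1}=t_i+kX_i$. Since $t_i$ depends
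only on the earlier stations, the $X_i$ are independent, and by (\ref{union}),
$$
\sum_i\E[X_i]\ge\frac12\sum_{i,x}x\,\PP(X_i\ge x)\ge\frac{n}{96k}.
$$

Stopping as soon as $t_{i+1}\ge n$, we obtain a chain which shows that
$$
L(2n)\ge\frac{\lambda n}{k}\min\Bigl(1,\sum_i\frac{kX_i}{n}\Bigr)
\ge\frac{\lambda n}{k}\Bigl(1-\prod_i\Bigl(1-\frac{kX_i}{n}\Bigr)\Bigr).
$$
Thus $\E[L(2n)]\ge c\lambda n/k$. Cutting a chain after customer $n$ gives
$\E[L(2n)]\le2\E[L(n)]$.
\end{proof}

\section{Evaluation of the Error in the Mean Cycle Time}\label{sec-4}

The preceding lemmas lead to our main result.

\begin{theorem}\label{main}
Let $\{\tau_{ij}\mid j=1,2,\dots\}$, $i=0,\dots,M$, be mutually independent
sequences of nonnegative i.i.d.\ r.v.'s with finite means, let $M,n\ge1$, and let
$\varepsilon$ be given by (\ref{eps}). Then the following holds with absolute
constants $c,C>0$.
\begin{enumerate}
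\item For every order, $0\le{\cal B}\le{\cal E}\le C\varepsilon$.
\item If all the means are equal, then the average of ${\cal B}$ over all orders
is at least $c\varepsilon$, and for every order
${\cal B}\ge c\varepsilon/\log^{1/4}(M+1)$.
\item Let the means be arbitrary with $\gamma=1$, and let $M$ and the laws depend
on $n$ in any way. As $n\to\infty$, the maximum of ${\cal E}$ over all orders
tends to zero if and only if $\varepsilon\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b$ be a station with $\mu_b=\gamma$.

\emph{Part 1.} A path is a chain, and the means along it add up to at most
$n\gamma+s$. Hence
$$
n\gamma+S_b(n)\le D_M(n)\le n\gamma+s+L(n).
$$
This gives ${\cal B}\ge0$ and
$n{\cal E}\le n{\cal B}+\E|S_b(n)|\le s+3\E[L(n)]$. It remains to apply
Lemma~\ref{lem-up} and let $\lambda$ decrease to
$\max(\lambda_*,\E[\max_iY_i(n)]/n)$.

\emph{Part 2.} With equal means, $n{\cal B}=M\gamma+\E[Z]$, where $Z$ is given by
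(\ref{path}) with $\xi_{ij}$ in place of $\tau_{ij}$. As $\E[Z]\ge0$, we have
$s\le2n{\cal B}$. We claim that
\begin{equation}\label{LB}
\E[L(n)]\le34\,n{\cal B}.
\end{equation}

Let $I$ be the set of odd, or of even, stations among $1,\dots,M-1$. Take a chain
on $I$ of the largest weight $L_I$. Add a one-customer run, whose weight is at
least $-\gamma$, at each unused station of $I$. Complete the result to a path by
means of the stations outside $I$. This path depends only on the stations in $I$,
so the other weights on it have mean zero. Thus $\E[Z]\ge\E[L_I]-M\gamma$, that
is, $\E[L_I]\le n{\cal B}$.

Similarly, a path chosen by looking only at station $0$ gives
$$
\E[Z]\ge\E\Bigl[\max_{1\le k\le n}S_0(k)\Bigr]\ge\E[S_0(n)^+]-\gamma .
$$
By Lemma~\ref{lem-Y}, $\E[Y_0(n)]\le16n{\cal B}$, and by symmetry the same holds
for station $M$. Splitting a chain into its odd, even and two end parts proves
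(\ref{LB}). Both assertions now follow from $L(n)\ge\max_iY_i(n)$ and from
Lemmas~\ref{lem-low} and \ref{lem-any}, applied to all $\lambda<\lambda_*$.

\emph{Part 3.} Sufficiency follows from Part 1. For necessity, choose positive
integers $m=o(n)$ such that $n{\cal E}\le m$ for all orders. Since
$D_M(n)\ge n+S_b(n)$, Lemma~\ref{lem-Y} gives $\E[Y_b(n)]\le16m$.

Fix an order, and let $D'(k)$ be the $k$th departure epoch when station $b$ is
deleted. In the order obtained by moving $b$ to the end, we have for $k\le n$
$$
D_M(n)\ge\max\Bigl(D'(k),\sum_{j\le k}\tau_{bj}\Bigr)+\sum_{k<j\le n}\tau_{bj}.
$$
By Jensen's inequality, $\E[(D'(k)-k)^+]\le m$. With $k=1$ this gives
$s\le m+2=o(n)$. In the original order $L(k)\le D'(k)+Y_b(k)$, and so for every
order,
\begin{equation}\label{tail}
\E[(L(k)-k)^+]\le17m,\qquad 1\le k\le n .
\end{equation}

In particular, $\E[L(m)]\le18m$. By Lemma~\ref{lem-low}, there is an absolute
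constant $\Lambda\ge36$ with $\Delta(\Lambda,m)<1$. For $x\le m$, equation
(\ref{root}) and monotonicity in $n$ give
$\delta_x(\Lambda,n)^3\le(m/n)\,\delta_x(\Lambda,m)^3$. For $x>m$, inequality
(\ref{tail}) gives $\PP(\max_iY_i(x)>\Lambda x)<m/(2x)$. Then
$\delta_x(\Lambda,n)^3\le m/n$ by (\ref{union}) and (\ref{crude}). Therefore,
$$
\Delta(\Lambda,n)\le(m/n)^{2/3}\bigl(2+\log_2(n/m)\bigr)\to0 .
$$

Now fix $\lambda\in(0,1]$ and take $r$ from Lemma~\ref{lem-comp}. For $rx\le n$,
write $\delta=\delta_{rx}(\lambda,n)$ and $d=\delta_x(\Lambda,n)$. If
$\delta\ge d$, then $\sum_i\min(\delta,q_i(x,\Lambda))\le\delta nd^2/x$, and the
lemma gives $\delta^3\le r(r+1)d^2\delta+rx4^{-x}s/n$. So in all cases
$$
\delta^2\le2r(r+1)d^2+(2rx4^{-x}s/n)^{2/3}.
$$
For scales $x<r$, Markov's inequality gives $q_i(x,\lambda)\le\mu_i/\lambda$, so
that $\delta_x(\lambda,n)^3\le rs/(\lambda n)$. Summing over the scales, we get
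$\Delta(\lambda,n)\to0$. As $\lambda$ is arbitrary, $\lambda_*\to0$.

Finally, let $x>n/2$ be the largest scale. By (\ref{root}),
$\sum_i\min(\delta_x,q_i(x,\lambda))\le2\delta_x^3$. Since $\delta_x\to0$, this
eventually forces $\sum_iq_i(x,\lambda)\le2\delta_x^3$. Thus
$\max_iY_i(x)/n\to0$ in probability, and by (\ref{tail}) also in mean. As
$\E[\max_iY_i(n)]\le2\E[\max_iY_i(x)]$, all three terms in (\ref{eps}) tend to
zero.
\end{proof}

\begin{corollary}
Under the conditions of Theorem~\ref{main}, if all the means are equal, then a
change of order alters ${\cal B}$ by a factor of at most $C\log^{1/4}(M+1)$. If
all the laws are equal, then $c\varepsilon\le{\cal B}\le C\varepsilon$.
\end{corollary}

\section{Tandem Queues with Finite Variances}\label{sec-5}

We now return to the assumptions of \cite{KN}.

\begin{corollary}\label{cor-var}
Under the conditions of Theorem~\ref{main}, if
$\sigma^2=\sum_{i=0}^M\D[\tau_{i1}]<\infty$, then
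$$
{\cal E}\le C\Bigl(\frac sn+\frac{\sigma}{\sqrt n}\log^{1/4}(M+1)\Bigr).
$$
Conversely, for all $1\le M\le n$ there is a law on $[0,\infty)$ with mean $1$
and variance at most $1$ which, used at every station, gives
${\cal B}\ge c\sqrt{M/n}\,\log^{1/4}(M+1)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem-Y} and (\ref{crude}), we have
$\E[\max_iY_i(n)]\le4\sigma\sqrt n$ and
$\sum_x\delta_x^3\le16\sigma^2/(n\lambda^2)$. If $\Delta(\lambda,n)\ge1$, then
H\"older's inequality on the large scales gives
$1/2\le K^{1/3}(16\sigma^2/(n\lambda^2))^{2/3}$. Hence
$\lambda_*\le CK^{1/4}\sigma/\sqrt n$, and the upper bound follows.

For the converse, let $k\ge c\log(M+1)$ be the number of scales $x\ge n/(2M)$.
Put $\lambda=4k^{1/4}\sqrt{M/n}$, so that $\lambda x\ge2$ for these scales. Let
$\chi$ equal $2\lambda x$ with probability $1/(4k\lambda^2x^2)$ for each of them,
and $0$ otherwise. Then $\E[\chi^2]=1$, and we take the law of
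$1+\chi-\E[\chi]$.

A single customer with $\chi=2\lambda x$ marks an $x$-cell. So (\ref{union})
gives $q_i(x,\lambda)\ge n/(128k^{3/2}Mx)$. The latter number is smaller than
$\delta=1/(6\sqrt k)$, and therefore
$\sum_i\min(\delta,q_i(x,\lambda))\ge n\delta^3/x$. Thus $\delta_x\ge\delta$ for
$k$ scales, and $\Delta(\lambda,n)\ge1/36$. Lemma~\ref{lem-low} and (\ref{LB})
give ${\cal B}\ge c\lambda$.
\end{proof}

Consider next an infinite line of stations $i=0,1,2,\dots$, with the independence
assumptions of Section~\ref{sec-2}. We say that it has \emph{bounded second
moments} if $\sup_i\E[\tau_{i1}^2]<\infty$.

\begin{theorem}\label{the-line}
Let $M_n$ be a nondecreasing sequence of positive integers tending to infinity.
The relation
\begin{equation}\label{lln}
\lim_{n\to\infty}\frac1nD_{M_n}(n)=\sup_{i\ge0}\mu_i
\end{equation}
holds in probability for every line with bounded second moments if and only if
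$M_n=o(n/\sqrt{\log n})$. It holds with probability one for every such line if
and only if, in addition, $\sum_nM_n/n^2<\infty$.
\end{theorem}

\begin{proof}
If $M_n=o(n/\sqrt{\log n})$, then Corollary~\ref{cor-var} gives (\ref{lln}) in
mean. Since $D_M(n)$ is $1$-Lipschitz in each $\tau_{ij}$, the Efron--Stein
inequality \cite{BLM} yields
\begin{equation}\label{ES}
\D[D_M(n)]\le n\sum_{i=0}^M\D[\tau_{i1}].
\end{equation}
Suppose also that $\sum M_n/n^2<\infty$. For $\theta>1$ and
$n_r=\lceil\theta^r\rceil$, monotonicity of $M_n$ gives
$\sum_rM_{n_r}/n_r<\infty$. By (\ref{ES}), Chebyshev's inequality and the
Borel--Cantelli lemma, (\ref{lln}) holds with probability one along $n_r$. As
$D_{M_n}(n)$ is nondecreasing in $n$, letting $\theta\downarrow1$ extends this to
the whole sequence.

Suppose that the first condition fails. Then there are $a\in(0,1)$ and integers
$3\le n_1<n_2<\cdots$ such that $m_r=\lfloor an_r/\sqrt{\log n_r}\rfloor$
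satisfies $2m_{r-1}+2\le m_r\le M_{n_r}$, where $m_0=0$. Let $\tau_{0j}=1$. Give
the stations $m_{r-1}<i\le m_r$ the law of Corollary~\ref{cor-var} for $n=n_r$
and $M=m_r-m_{r-1}-1\ge m_r/2$. All means equal $1$, and all second moments are
at most $2$. Deleting stations does not increase departure epochs, so
$\E[D_{m_r}(n_r)]\ge(1+c\sqrt a)n_r$ for large $r$. By (\ref{ES}), the variance
is $o(n_r^2)$. Since $D_{M_{n_r}}(n_r)\ge D_{m_r}(n_r)$, relation (\ref{lln})
fails in probability.

Suppose finally that $\sum M_n/n^2=\infty$. The numbers
$k_i=\min\{n\mid M_n\ge i\}$ tend to infinity and satisfy
$\sum_{i\ge1}1/k_i=\infty$. Let $\tau_{0j}=1$. For $i\ge1$, let $\tau_{ij}$ equal
$2k_i$ with probability $1/(4k_i^2)$, and $0$ otherwise. All second moments equal
$1$, and $\sup_i\mu_i=1$. The events $\{\max_{j\le k_i}\tau_{ij}>0\}$ are
independent and have probabilities at least $1/(8k_i)$. With probability one,
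infinitely many of them occur, and then $D_{M_n}(n)\ge2n$ for infinitely many
$n$.
\end{proof}

For example, if $M_n\sim n/\log n$, then (\ref{lln}) holds in probability for all
lines with bounded second moments, but for some of them it fails with probability
one.

\section{Concluding Remarks}\label{sec-6}

For fixed $M$, Corollary~\ref{cor-var} returns the value of the mean cycle time
and the rate $n^{-1/2}$ found in \cite{KN}. The constants in \cite{KN} are
explicit, while we have not computed ours.

Independence between stations, which the argument of \cite{KN} does not need,
cannot be dropped here. If each customer $j$ has the same time $\tau_j$ at all
stations, then (\ref{path}) gives
$D_M(n)=\sum_{j\le n}\tau_j+M\max_{j\le n}\tau_j$. When $\tau_j$ equals $\sqrt n$
with probability $1/n$ and $0$ otherwise, the bias has order $M/\sqrt n$.

Two questions are not settled by Theorem~\ref{main}. With unequal means, it
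decides when the error vanishes uniformly over the orders, but bounds the rate
only from above. With equal means and one prescribed order of different laws, it
locates the error only within a factor of order $\log^{1/4}(M+1)$.

\end{document}
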